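# Tight Bounds on the Number of Permanent Plug-Outs That Multi-Agent Systems Can Tolerate under Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play controllers keep mobile robots safe by storing, for each agent, a trajectory that stops it nearby. An agent that permanently leaves the control network executes this trajectory, and then occupies a stopping place that others may need. We determine how many adversarially timed plug-outs a fleet can absorb while all remaining agents reach their targets. Stopped agents are assumed to remain detectable, and the fleet shares a frame and a clock.

Consider finite roadmaps with $K$ stopping places per site, where cutting $m$ agents off from their targets takes at least $I(m)$ sites. The worst-case answer is exactly $g^{K}(1)-2$, where $g^K$ is the $K$-th iterate of $g(m)=m+I(m)$. A local rule attains it by moving one agent at a time. No central controller does better if trips are unannounced.

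In obstacle-free space of dimension $d\in\{2,3\}$, let unit-diameter agents stop within their communication radius $r$. Let starts be $s$ apart, likewise targets, and allow a constant arrival tolerance. If $r$, $s$ and $r^d/\log s$ exceed a constant, the answer is $\Theta(r^ds^{d(d-1)})$. This many plug-outs can even be tolerated in every cube of side $rs^d$ at once. Arbitrarily many are tolerable precisely up to trip lengths of order $rs^d$. For $s\le r$, a controller with simultaneous traffic attains the threshold and strands an order-optimal number of agents beyond it.

## I. Introduction

Large fleets of autonomous vehicles must operate without a central supervisor, over radio links that appear and disappear as the vehicles move. Model predictive control (MPC) can certify collision avoidance in this setting. In the multi-trajectory scheme of Saccani, Fagiano, Zeilinger and Carron [1], each agent plans a tracking trajectory together with a safe one, which ends at rest inside its communication set. Other agents can then plug in or out without a request.

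In [1], plugging out is the easy case, because the departing agent moves out of range. A vehicle may also leave the control network because its solver fails, its battery runs low or its operator withdraws it. It then runs its safe trajectory to the end and stays there. No collision results, but one stopping place is gone. Other vehicles may enter a region only if they can stop in it, so enough departures make the region impassable.

Such departures need not be independent. A disturbance tied to one location can affect every vehicle that passes it. This paper asks how many of them can be survived, and how much of the limit is due to limited communication.

#### Related work

The contract-based scheme in [2], the bounded plans in [3] and the contingency MPC in [4] guarantee safety under limited communication or sensing. They do not guarantee arrival after other agents have stopped for good.

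The closest work is by Okumura and Tixeuil [5], who study agents that crash and block a vertex of a graph. They give necessary conditions for solvability, prove NP-hardness and propose an incomplete solver. In [6], a fleet is routed around one announced dead zone. To our knowledge, matching bounds in terms of the cuts of the workspace and the traffic across them have not been given.

Several of our tools are borrowed:

- The adversary in Theorem 1 is adapted from the online assignment problem of Azar, Naor and Rom [7]. Our upper bound extends their analysis of greedy assignment from machines to vertex cuts.
- Combining a level-set estimate with an isoperimetric inequality is De Giorgi's method [8].
- Comparing surface with volume is the argument of Kolmogorov and Barzdin [9].
- Optimistic replanning [10] and dimension-order routing [11] are standard.

#### Contributions

All results concern permanent plug-outs in which the stored trajectory is completed and the vehicle remains detectable. There are three contributions.

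The first is an exact minimax formula for finite roadmaps, attained by a local rule with one traveller at a time (Theorem 1). The second is a version of the rule for simultaneous traffic (Theorem 2). The third is the order of the tolerable number of plug-outs in free space, for sufficiently large spacing and range and a constant arrival tolerance (Theorem 3).

This number exceeds the stopping capacity of one communication set by a factor of order $s^{d(d-1)}$. Central control improves it by at most a constant. We prove arrival in finite time and make no claim of time optimality.

## II. Problem description

This section introduces the vehicles, their communication and the plug-out model. It then defines roadmaps and states the problem.

### A. System setup

Finitely many agents, with distinct positive integer indices, obey
$$x_i(k+1)=\psi_i(x_i(k),u_i(k)),\qquad (x_i,u_i)\in\mathcal X_i\times\mathcal U_i. \tag{1}$$
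The position of agent $i$ is $p_i=C_ix_i\in\mathbb R^d$, with $d\in\{2,3\}$. For each position $p$ the agent has an admissible equilibrium $\bar x_i(p)$, called *rest at $p$*. All agents start at rest.

**Assumption 1.** There is a known integer $\tau$ such that, if $\|q-p\|\le 1/4$, every agent can go admissibly from rest at $p$ to rest at $q$ in $\tau$ steps, staying within distance $1/2$ of $p$.

**Remark 1.** The assumption holds for finitely many position-invariant $C^1$ models whose linearization is controllable at an equilibrium interior to translation-invariant constraints. This is essentially the class in [1]. Indeed, the map from $\dim x_i$ consecutive inputs to the final state has a surjective derivative. All sufficiently short displacements are therefore possible with small excursions, and position invariance allows them to be concatenated.

### B. Communication and collision avoidance

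Lengths are measured in vehicle diameters, so collision avoidance means $\|p_i(k)-p_j(k)\|\ge1$ for $i\ne j$.

**Assumption 2.** Two agents communicate when the balls of radius $r$ around them intersect. The agents share a coordinate frame and a clock.

A controller is *local* if each agent uses only the design parameters, its own data, its memory and messages from current neighbours. A *central* controller sees all states.

### C. Plug-out operations

**Assumption 3.** At each time $k$, an active agent stores a safe trajectory that begins with the applied input, stays within distance $r$ of $p_i(k)$ and ends at rest. If the agent plugs out, it executes this trajectory and never moves again. Its neighbours can still detect its position and status.

We call such an agent a *wreck*. An adversary who observes the execution chooses which agents plug out and when.

Each agent receives its target at an arbitrary *release time*. It *arrives* if it comes to rest permanently within distance 9 of the target. Some tolerance is unavoidable, since a wreck may cover a target that is announced later. An agent that neither plugs out nor arrives is *stranded*.

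A fleet is *$s$-separated* if its initial positions are pairwise at least $s$ apart, and so are its targets.

### D. Roadmaps

Environments with obstacles or designated stopping places are described by an undirected graph $G=(V,\mathcal E)$. Each vertex, or *site*, has $K$ stopping places, called *pads*, and each pad holds one agent. Agent $i$ has a private start dock linked to a set $S_i\subseteq V$, and a private target dock linked to a set $T_i\subseteq V$.

Time runs in rounds. In one round an agent may move along an edge to a free pad, or between one of its docks and a linked site. It arrives when it reaches its target dock. Its safe trajectory is the rest of its current move, so a plug-out takes effect at the end of the round. A local agent knows $G$ and observes the sites within graph distance 9.

The *load* $\lambda(v)$ is the number of wrecks on the pads of $v$. Loads never decrease.

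**Definition 1 (Profile).** A set $X\subseteq V$ *separates* agent $i$ if it meets every path from $S_i$ to $T_i$. Let $I$ be a nondecreasing function from the positive integers to themselves. The fleet *has profile $I$* if every set that separates $m\ge1$ agents has at least $I(m)$ sites.

**Definition 2 (Hull).** Let $G$ be finite and connected, or the lattice $\mathbb Z^d$, and let $X$ be finite. The *main component* of $G-X$ is the one with more than $|V|/2$ sites, if there is one, or the infinite component in the lattice case. The *hull* $H(X)$ consists of all sites outside the main component. Put
$$\Phi(b)=\max\{|H(X)|:|X|\le b\}.$$

The hull contains $X$ and grows with $X$.

### E. Problem formulation

**Problem 1.** A controller *tolerates* $f$ plug-outs if no collision occurs and no agent is stranded whenever at most $f$ agents plug out. Find the largest tolerable $f$, and a local controller that attains it.

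## III. Plug-Out Tolerant Multi-Trajectory MPC

An agent that accepts any free stopping place can exhaust a site that it had no need to visit. Our supervisor lets it use a heavily loaded site only after it has observed that lighter sites do not suffice.

Fix integers $1\le\theta_0<\dots<\theta_J\le K$. A site is *closed at level $j$* if its load is at least $\theta_j$, and *open* otherwise. Each agent has a level, initially 0. It records the last load it saw at each site and treats unseen sites as empty.

A *route* is a path from the agent's location to its target dock, in $G$ extended by its own two docks. All sites of a route, including the current one, must be open at the agent's level according to its records. An agent without a route becomes *blocked*, and stays blocked until its level is raised. The rules are:

- **R1.** An unblocked agent takes the first step of a shortest route.
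- **R2.** A blocked agent of level $j<J$ passes to level $j+1$. At level $J$ it waits.

Records of adjacent sites are current, so an agent never enters a site that is closed at its level.

In free space, the supervisor gives each moving agent a destination $z_i$ and a reference $\pi_i$ for the current round, which ends at time $k_{\rm e}$. Let $N$ be the length of a round. As in [1], the agent optimizes a tracking trajectory and a safe trajectory with a common first input:
$$
\begin{aligned}
\min\ & \sum_{l=0}^{N-1} L_i\big(x^{\rm tr}_{l|k},u^{\rm tr}_{l|k}\big)\\
\text{s.t. }& \text{both trajectories start at }x_i(k)\text{ and satisfy (1)},\\
& u^{\rm tr}_{0|k}=u^{\rm sf}_{0|k},\\
& \|C_ix^{\rm sf}_{l|k}-\pi_i(k+l)\|\le 1/2 \quad (0\le l\le N),\\
& x^{\rm sf}_{l|k}=\bar x_i(z_i)\quad (k+l\ge k_{\rm e}).
\end{aligned}\tag{2}
$$
The cost $L_i$ is arbitrary, and any feasible solution may be used. Agents without a move remain at rest.

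## IV. MPC design and theoretical analysis

We first specify how the agents take turns and how free space becomes a roadmap. The guarantees follow.

### A. Sequential and parallel operation

In *sequential mode*, $G$ is finite, $J=K-1$ and $\theta_j=j+1$. Time is divided into windows of $(|V|+K+1)(|V|+3)$ rounds, and each index owns infinitely many windows. An agent makes its trip in the first window that it owns after its release.

Loads are constant during the trip. The agent's records therefore change at most $|V|$ times and its level fewer than $K$ times. Between changes it follows a shortest route. So within the window it arrives, plugs out or becomes blocked at level $J$.

In *parallel mode*, all released agents may travel at once. Here $S_i$ and $T_i$ are single sites, and each site is the start of at most $\mu$ agents and the target of at most $\mu$ agents. The pads of a site may hold at most $\mu$ active agents of level 0, and one active agent of each higher level. These *quotas* are enforced as follows.

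- An agent waits if leaving its start dock, or raising its level on a pad, would exceed a quota. Every other agent to which R1 or R2 assigns an action is *ready*.
- If a step between sites would exceed a quota, the agent trades sites with an active agent of the same level at the destination.
- A ready agent acts when no ready agent of smaller index is within graph distance 9. A docked agent counts as being at its start site.

Simultaneous actions involve disjoint sites. The initiator of a trade is unblocked, so the displaced agent also enters an open site.

### B. Stopping places in free space

From now on, $c$ and $C$ denote positive constants depending only on $d$, and $\asymp$ means equality up to such constants.

The *roads* are the axis-parallel lines through the points of $4\mathbb Z^d$. The *bays* are the points $4m+(2,\dots,2)$ with $m\in\mathbb Z^d$. According to $m_1 \bmod 4$, a bay serves as a start dock, a target dock, a pad or a *station*. Stations are used only in Theorem 3(b).

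The sites are the cubes of the grid $a\mathbb Z^d$, where $a=16\lfloor r/200\rfloor$. Thus $G=\mathbb Z^d$, and each site has $K=(a/4)^d/4\asymp r^d$ bays of each kind.

An agent uses the start dock nearest to its initial position and the target dock nearest to its target. Both distances are less than 9. All agents move to their start docks in an initial round.

### C. Theoretical analysis

**Theorem 1 (Exact resilience).** Given $K$ and $I$, put $g(m)=m+I(m)$ and
$$f_I=g^{K}(1)-2,$$
where $g^K$ denotes the $K$-th iterate.

1. On every finite roadmap and for every fleet with profile $I$, sequential mode tolerates $f_I$ plug-outs. It does not need to know $I$ or the size of the fleet.
2. There is a finite roadmap on which no controller tolerates $f_I+1$ plug-outs for all fleets with profile $I$, if it learns $S_i$ and $T_i$ only at the release of agent $i$. This includes central controllers.

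**Corollary 1 (Cut condition).** On a finite roadmap, let $m(X)$ be the number of agents separated by $X$. Let $\gamma$ be the minimum of $K|X|/m(X)$ over sets with $m(X)\ge1$.

- If $\gamma<1$, some plug-out pattern strands an agent under every controller, even one that knows all trips in advance.
- If $\min\{\gamma,K\}>\log_2(f+1)$, sequential mode tolerates $f$ plug-outs.

**Theorem 2 (Simultaneous traffic).** Let $G$ be as in Definition 2, and let the fleet be as required by parallel mode. Choose integers $J\ge1$ and $\theta_0\ge1$, put $b_j=2^{J-j}$, and set
$$\theta_{j+1}=\theta_j+1+\Big\lfloor \frac{(3\mu+j)\Phi(b_j)}{b_{j+1}}\Big\rfloor,\qquad 0\le j<J. \tag{3}$$
Suppose that $K\ge\theta_J+\mu+J$. Then parallel mode tolerates every $f<\theta_02^J$. For arbitrary $f$, it strands at most $6\mu\,\Phi(f/\theta_0)$ agents.

For free space, define
$$D^*=rs^d,\qquad f^*=(D^*/s)^d=r^ds^{d(d-1)}.$$
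Thus $f^*$ is the number of agents that a cube of side $D^*$ holds at spacing $s$.

**Theorem 3 (Free space).** Let Assumptions 1–3 hold in obstacle-free $\mathbb R^d$, $d\in\{2,3\}$. Consider $s$-separated fleets of any finite size, with $r,s\ge C$.

**(a)** For every integer $f\ge Cf^*$ there is a fleet, with trips of length at most $C(f/r)^{1/(d-1)}$, that has the following property. For any controller that avoids collisions under $f$ plug-outs, some pattern of at most $f$ plug-outs strands at least $c\,f(f/f^*)^{1/(d-1)}$ agents. This includes central controllers that know all trips in advance.

**(b)** If $r^d\ge C\log s$, there is a local controller, with one agent moving at a time in each large region, that never allows a collision. It strands nobody if either of the following holds:

- no axis-parallel cube of side $D^*$ contains more than $cf^*$ wrecks;
- every trip has length at most $cD^*$, however many agents plug out.

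**(c)** If $s\le r$, parallel mode, with parameters depending only on $d,r,s$, never allows a collision. It strands nobody for $f\le cf^*$, and at most $Cf(f/f^*)^{1/(d-1)}$ agents for every $f$.

At $f=\lceil Cf^*\rceil$, the trips in (a) have length $O(D^*)$. Hence, in the range of (b), both the number $f^*$ and the trip length $D^*$ are tight up to constants. The proofs are in the Appendix.

## V. Numerical example

The table evaluates $f_I$ for three profiles. In each of them, two sites may be enough to cut off a single agent.

| Profile $I(m)$ | $K=10$ | $K=20$ |
|---|---|---|
| $2$ | 19 | 39 |
| $\max\{2,\lceil\sqrt m\rceil\}$ | 39 | 129 |
| $\max\{2,\lceil m/2\rceil\}$ | 138 | 8089 |

An argument based only on the smallest cut gives the first row in all three cases. The gain in the other rows comes from keeping agents out of small cuts that they do not have to cross.

## VI. Conclusion

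Safe trajectories consume a shared resource once they are executed. We determined how many such executions a fleet can survive, exactly in the worst case over roadmaps with a given profile, and up to constants in free space under the hypotheses of Theorem 3. In both cases local information is enough.

The constants are large and the supervisors can be slow. Agents that later rejoin, vehicles that cannot complete their safe trajectory and undetectable wrecks are not covered. The best travel time compatible with optimal resilience remains open.

## Appendix

For a load function $\lambda$, write
$$E_\theta=\{v:\lambda(v)\ge\theta\},\qquad W_\theta=\sum_v\max\{\lambda(v)-\theta,0\}.$$
Number the wrecks at each site in order of plug-out, breaking ties arbitrarily. Then $W_\theta$ counts the wrecks whose number exceeds $\theta$, and
$$W_{\theta-1}=W_\theta+|E_\theta|. \tag{4}$$

Two lemmas precede the proofs of the theorems.

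**Lemma 1.** If $G$ is $\mathbb Z^d$ or a cube $\{1,\dots,\ell\}^d$, then $|H(X)|\le C|X|^{d/(d-1)}$.

*Proof.* By Bollobás and Leader [12], a subset $A$ of the cube with $0<|A|\le\ell^d/2$ has at least
$$\min_{1\le h\le d} h|A|^{1-1/h}\ell^{d/h-1}\ \ge\ |A|^{1-1/d}$$
edges to the rest of the cube. Apply this to each component $A$ of $G-X$ other than the main one. All its boundary edges end in $X$, so $\sum_A|A|^{1-1/d}\le2d|X|$. Hence $|H(X)|\le|X|+(2d|X|)^{d/(d-1)}$. For $\mathbb Z^d$, apply the same estimate to the finite components inside a sufficiently large cube. ∎

**Lemma 2.** Let $r,s\ge C$. Consider an execution on the roadmap of Section IV-B in which simultaneous actions are initiated from sites at $\ell_\infty$-distance at least 4. For suitable $N$ and references $\pi_i$, problem (2) is always feasible and realizes this execution. Assumption 3 is respected, and no plug-out pattern causes a collision.

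*Proof.* Docks of different agents are distinct because $s$ is large. The initial moves stay within distance 10 of the initial positions, so they are safe.

For a later move, join each of the two bays to a corner of the cube of side 4 centred on it. Join these corners along roads within the one or two closed sites involved. This path has length at most $Ca$ and stays at distance at least 2 from every other bay.

Divide the path into steps of length at most $1/4$ and apply Assumption 1 to each. Let $\pi_i$ be the last waypoint reached. Choose $N$ large enough for two consecutive moves, so that the partners in a trade move one after the other.

Taking both trajectories equal to this manoeuvre makes (2) feasible at the start of the round. At later steps, both can be taken equal to the tail of the previous safe trajectory, extended by rest.

Each vehicle stays within $1/2$ of its reference. A moving vehicle is therefore at distance at least 1 from vehicles at other bays. Different actions take place in sites at least $a$ apart. A vehicle that plugs out obeys the same constraints until the round ends, so these bounds still hold.

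Finally, every safe trajectory after the initial round has diameter at most $\sqrt6\,a+1\le r$. Agents in sites at graph distance at most 9 are within $11a+1\le r$ of each other, and so can communicate. ∎

### Proof of Theorem 1

*Part 1.* Suppose that some agent becomes blocked at the top level. Let $i$ be the first such agent, and evaluate all loads at that moment.

An agent that was blocked with threshold $\theta$ is separated by $E_\theta$. To see this, recall that loads were constant during its trip. The sites it had visited had load below $\theta$ and connected it to its start dock. A path from $S_i$ to $T_i$ avoiding $E_\theta$, with that agent's own sets $S_i,T_i$, would therefore have given it a route.

Fix $1\le\theta\le K$. Each wreck counted by $W_\theta$ entered a site of load at least $\theta$, so it had earlier been blocked with threshold $\theta$. Agent $i$ has also been blocked with that threshold, and it is not a wreck. Thus $E_\theta$ separates at least $W_\theta+1$ agents, and $|E_\theta|\ge I(W_\theta+1)$. By (4),
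$$W_{\theta-1}+1\ge g(W_\theta+1).$$
Since $W_K=0$ and $g$ is increasing, $W_0\ge g^K(1)-1=f_I+1$.

With at most $f_I$ plug-outs, nobody is therefore blocked at the top level. Every agent that does not plug out arrives within its window.

*Part 2.* Put $w_\theta=g^{K-\theta}(1)$ and $n=w_0$. Take $I(n)$ sites and no edges, so that the sites are parallel passages between docks.

Release agents $n,n-1,\dots,1$ in this order, with $S_m=T_m=A_m$ and $A_n=V$. For $m\ge2$, plug out agent $m$ in the round in which it first moves to a pad. If it never does so, it is stranded and we are done. Then delete least loaded sites from $A_m$, one at a time, until $I(m-1)$ sites remain. Call this set $A_{m-1}$ and release the next agent.

A set that separates $m$ agents contains some $A_{m'}$ with $m'\ge m$. The fleet therefore has profile $I$.

We claim that, when agent $w_\theta$ is released, the average load on $A_{w_\theta}$ is at least $\theta$. This is clear for $\theta=0$. Assume it for $\theta-1$, and follow the excess
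$$e=\sum_{v\in A}\big(\lambda(v)-(\theta-1)\big)$$
of the current set $A$ from the release of agent $w_{\theta-1}$ to that of agent $w_\theta$. Initially $e\ge0$. There are $w_{\theta-1}-w_\theta=|A_{w_\theta}|$ plug-outs in this period, and each raises $e$ by one.

If a deleted site has load at least $\theta$, then so do all remaining sites, and the claim follows. Otherwise no deletion lowers $e$. Then $e\ge|A_{w_\theta}|$ at the end, which again gives the claim.

For $\theta=K$, every site of $A_1$ is full. Agent 1 is stranded after $n-1=f_I+1$ plug-outs. ∎

### Proof of Corollary 1

If $m(X)>K|X|$, plug out each separated agent as it first enters $X$. At most $K|X|$ of them can enter, so another one is stranded.

For the second statement, the fleet has profile $I(m)=\lceil\gamma m/K\rceil$. Since $1+x\ge2^x$ on $[0,1]$,
$$g^K(1)\ge(1+\gamma/K)^K\ge2^{\min\{\gamma,K\}}>f+1.$$
Thus $f\le f_I$. ∎

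### Proof of Theorem 2

*Feasibility.* A site that an agent enters holds at most $\theta_J-1$ wrecks and $\mu+J$ active agents. It therefore has a free pad.

*Exposed agents.* Fix a level $j$. Let $v_i(t)$ be the location of agent $i$ at the start of round $t$. Let $H_j(t)$ be the hull of the sites closed at level $j$ at that time. These sets increase to a final set $H_j$.

Call agent $i$ *$j$-exposed* if one of the following holds:

1. its start site or target site lies in $H_j$;
2. for some $t$, it is active and of level at most $j$ throughout round $t-1$, and $v_i(t)\in H_j(t)\setminus H_j(t-1)$.

A site joins the hull only once, and the quotas allow at most $\mu+j$ agents of the second kind there. The set $N_j$ of $j$-exposed agents thus satisfies
$$|N_j|\le(3\mu+j)|H_j|. \tag{5}$$

Suppose that agent $i$ has been active and of level at most $j$ in all rounds before $t$, and that $v_i(t)\in H_j(t)$. We claim that $i\in N_j$.

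Take the first such $t$. If the agent has just left its start dock, condition 1 holds. Otherwise $v_i(t-1)$ lies in the main component at time $t-1$. The site $v_i(t)$ is either the same site or an adjacent site that was open at level $j$. Hence $v_i(t)\notin H_j(t-1)$, and condition 2 holds. This proves the claim.

When an agent becomes blocked at level $j$, its current site, or its start site if it is docked, cannot lie in the main component together with its target site. It is therefore in $N_j$. In particular, all agents that reach a level above $j$ are in $N_j$.

A wreck counted by $W_{\theta_j}$ lies on a site that is closed at level $j$ immediately after its plug-out. Either its level exceeds $j$ or the claim applies to it. So it is in $N_j$ as well.

*Level sets.* For the final loads, (5) now gives
$$(\theta_{j+1}-\theta_j)\,|E_{\theta_{j+1}}|\le W_{\theta_j}\le(3\mu+j)\,\Phi(|E_{\theta_j}|).$$
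If $f<\theta_02^J$, then $|E_{\theta_0}|<b_0$. By (3) and induction, $|E_{\theta_j}|<b_j$ for every $j$. Since $b_J=1$, no site is ever closed at level $J$, and nobody is blocked at that level.

*Termination.* Let $f$ be arbitrary. There are only finitely many releases, plug-outs, departures from docks, arrivals, blockings, level changes and changes of records. Consider the rounds after the last of these events.

If some agent is ready, the ready agent of smallest index acts. Its action is not one of the listed events, so it is an unblocked agent on a pad. The set of such agents no longer changes, and they are always ready. Hence the one of smallest index acts in every later round and is never displaced. Its shortest route gets shorter in each round, so it arrives, a contradiction. Eventually, therefore, nobody is ready.

Suppose that nobody is blocked at level $J$. If active agents remained on pads, they would all be blocked. One of highest level would find the next quota free and be ready. So none remain, and a released active agent at its start dock would then be ready too. Every agent that has not plugged out has therefore arrived.

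In general, a stranded agent outside $N_0$ must wait at its start dock with level 0, while $\mu$ blocked agents of level 0 stand on its start site. At most $\mu$ agents start at that site. The number of stranded agents is thus at most $2|N_0|\le6\mu\,\Phi(f/\theta_0)$. ∎

### Proof of Theorem 3

**Part (a).** Let $\rho\ge r$. Place an agent at every point of $s\mathbb Z^d\cap[-\rho,\rho]^d$, which gives at least $(\rho/s)^d$ agents. Obtain the targets by translating all starts by $3\rho$ along the first axis. Every agent must leave the cube to arrive.

While the budget lasts, plug out each agent at the first time it is outside the cube. By Assumption 3 it comes to rest in the shell
$$\rho-r\le\|p\|_\infty\le\rho+2r.$$
By comparing volumes, this shell holds at most $C_1r\rho^{d-1}$ points that are pairwise at distance at least 1.

Choose $\rho$ so that $C_1r\rho^{d-1}=f/2$. The condition $\rho\ge r$ follows from $f\ge Cf^*$. If $f$ agents left the cube, two wrecks would collide. So fewer than $f$ agents ever leave it, and at least
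$$(\rho/s)^d-f\ \ge\ c\,f(f/f^*)^{1/(d-1)}-f$$
are stranded. For $f\ge Cf^*$ with $C$ large, this is at least half of the first term.

**Notation for (b) and (c).** Group the sites into cubic *blocks* of $\beta^d$ sites, where $\beta=\lceil s/a\rceil$. By separation, each block contains the start docks of at most $\mu$ agents and the target docks of at most $\mu$ agents, for an integer $\mu\asymp(\beta a/s)^d$. Put
$$\nu=\mu/\beta^d\asymp(r/s)^d,\qquad\text{so that}\qquad K/\nu\asymp s^d.$$
Either $\beta=1$ and $\mu=\nu$, or $\mu\le C$. In both cases $K/\mu$ is large when $r$ and $s$ are large.

**Part (b).** Let $\varepsilon>0$ be a small constant depending only on $d$. The constants of the theorem are chosen after $\varepsilon$.

Let $\ell$ be the largest multiple of $\beta$ not exceeding $\varepsilon K/\nu$. Since $\beta\le s$, we have $\ell\asymp\varepsilon s^d$. Group the blocks into cubic *boxes* of $\ell^d$ sites, and put $f_B=3^d\nu\ell^d$. A box has side $a\ell\asymp\varepsilon D^*$, and $f_B\asymp\varepsilon^df^*$.

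We show that nobody is stranded if every box holds at most $f_B$ wrecks. Hulls are now taken within a single box.

*Step 1: cores.* A block that misses a set $X$ is connected, so it lies entirely inside or entirely outside $H(X)$. Therefore
$$\#\{\text{blocks meeting }H(X)\}\le|X|+|H(X)|/\beta^d. \tag{6}$$

Call a site *light* if its load is below $\bar\theta=\lceil K/2\rceil$. Let $X$ be the set of sites in a box that are not light. Then
$$|X|\le\frac{2f_B}{K}=2\cdot3^d\,\frac{\mu}{K}\Big(\frac{\ell}{\beta}\Big)^d\le2\cdot3^d\varepsilon\,\ell^{d-1}.$$
For small $\varepsilon$ and large $K/\mu$, this and Lemma 1 give
$$|X|<\ell^{d-1}/4,\qquad |X|\le(\ell/\beta)^d/4,\qquad |H(X)|\le\ell^d/4.$$
The light sites thus have a main component, which we call the *core*. The core can only shrink with time. By (6), it contains at least half of the blocks.

Consider a site of $H(X)$ on a face of the box. The line through it perpendicular to the face either meets $X$ or lies in $H(X)$. The face therefore has at most $|X|+|H(X)|/\ell<\ell^{d-1}/2$ such sites. It follows that the cores of two boxes with a common face are joined by an edge.

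*Step 2: the controller.* At one site of each block, designate $(2\cdot3^d+1)\mu$ stations for each of the $2d$ signed axis directions. There is room because $K/\mu$ is large. Every core contains more than $f_B$ stations of each direction.

An agent travels from its start box to its target box by correcting one coordinate after another. Between moves it waits at its start dock, or at a station labelled with its next direction.

Windows of $CK\ell^d$ rounds are assigned cyclically to the residue classes of bays modulo $4a\ell\,\mathbb Z^d$. An agent may set off only in a window of the bay where it waits. Simultaneous travellers then start in boxes at $\ell_\infty$-distance at least 4. Their regions of activity do not touch, and Lemma 2 applies.

In its window, an agent uses depth-first searches to do the following.

1. *Escape.* Starting with $\theta=\bar\theta$, it explores its box through sites of load below $\theta$. It raises $\theta$ by one, up to $K$, until the explored set contains the core. It recognizes the core as a light component with more than half of the sites.
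2. *Transit.* Unless it is in its target box, it explores its own box and the next one through light sites, and finds the core of the next box.
3. *Approach or parking.* If it is now in its target box, it explores that box from the core, again raising $\theta$ from $\bar\theta$ only as needed, until it reaches its target dock. Otherwise it takes a free station in the new core with the required label.

If a step fails, the agent retraces its path to the bay from which it set off. This controller is local, and it is collision-free whether or not the wreck bound holds.

*Step 3: escape and approach never fail.* Suppose that one of them fails in a box $B$. Evaluate $E_\theta$ and $W_\theta$ within $B$ at that moment, and fix $\bar\theta\le\theta\le K$.

Each wreck counted by $W_\theta$ raised its threshold beyond $\theta$ in $B$. At that time, the site from which it had set off, or its target site, was in the hull of the sites of load at least $\theta$. The same holds for the failing agent. All these sites lie in $H(E_\theta)$.

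Each station accounts for at most one of these agents. Indeed, its site was outside the core when the agent set off, and no new agent takes a station after it has left the core.

A block has at most $C\mu$ docks and stations in use. By (6) and Lemma 1,
$$W_\theta+1\le C\big(\mu|E_\theta|+\nu|E_\theta|^{d/(d-1)}\big).$$
Since either $\mu=\nu$ or $\mu\le C$, the factor $\mu$ can be dropped after enlarging $C$. With $w_\theta=W_\theta+1$, identity (4) gives
$$w_{\theta-1}\ge w_\theta+c\min\big\{w_\theta,\ (w_\theta/\nu)^{(d-1)/d}\big\}. \tag{7}$$
Here $c$ does not depend on $\varepsilon$.

Iterate (7) downward from $w_K=1$. At least $K/2$ steps are available. While $w_\theta<\nu^{-(d-1)}$, each step multiplies $w_\theta$ by at least $1+c$. This phase lasts at most $C\log(2+1/\nu)\le K/4$ steps, because $r^d\ge C\log s$.

Afterwards, $y_\theta=(\nu^{d-1}w_\theta)^{1/d}$ is at least 1, and (7) reads $y_{\theta-1}^d\ge y_\theta^d+cy_\theta^{d-1}$. Each step therefore raises $y_\theta$ by at least a positive constant. The remaining steps yield
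$$W_0+1\ge c\,\nu(K/\nu)^d.$$
On the other hand, $W_0+1\le2f_B\le2\cdot3^d\varepsilon^d\,\nu(K/\nu)^d$. This is a contradiction for small $\varepsilon$.

*Step 4: progress.* There are finitely many releases, plug-outs and successful moves between boxes. Suppose that an agent is stranded. After the last of these events, it can fail only because all suitable stations in the next core are occupied. There are more than $f_B$ of them, so one holds another stranded agent.

Repeating this argument produces an infinite chain of waiting agents. Along the chain, the direction stays the same or changes to a later axis, and the box advances in that direction. The chain cannot revisit an agent, which contradicts the finiteness of the fleet.

It remains to check the wreck bound. The first hypothesis of (b) implies it, because a box has side at most $D^*$ and $f_B\ge cf^*$. Under the second hypothesis, the two docks of each agent are at most $a\ell$ apart. An agent then visits only boxes within $\ell_\infty$-distance 1 of its start box. Each box is visited by at most $3^d\nu\ell^d=f_B$ agents, so the bound holds for every plug-out pattern.

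**Part (c).** For $s\le r$ we have $\mu\asymp(r/s)^d$, and each site is the start, or the target, of at most $\mu$ agents. Apply Theorem 2 on $\mathbb Z^d$ with $\theta_0=\lceil K/2\rceil$. By (3) and Lemma 1,
$$\theta_J-\theta_0+\mu+J\le 2J+\mu+C\sum_{j<J}(3\mu+j)\,2^{(J-j)/(d-1)}\le C_2\,\mu\,2^{J/(d-1)}.$$
Let $J$ be the largest integer for which the last expression is at most $K/4$. Since $K/\mu\asymp s^d$ is large, $J\ge1$ and $2^J\asymp s^{d(d-1)}$.

The hypothesis of Theorem 2 holds, and $\theta_02^J\asymp f^*$. For arbitrary $f$, the number of stranded agents is at most
$$C\mu(f/K)^{d/(d-1)}\asymp f\,(f/f^*)^{1/(d-1)}.$$
Simultaneous actions are initiated at graph distance at least 10, hence at $\ell_\infty$-distance at least 4. Lemma 2 completes the proof. ∎
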